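\documentclass[aps,pre,reprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\up}{\overline{p}}
\newcommand{\lo}{\underline{p}}
\begin{document}
\title{The limits of dominance in purely competitive evolutionary dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far a dominant type, one that has the advantage in every pairing, guarantees convergence of the purely competitive dynamics of Veller and Rajpaul. The population is infinite, generations are discrete, and each offspring has its type redrawn uniformly at random with probability $\eps\in(0,1)$. For three types, we prove that a dominant type makes the fixed point globally attracting at every $\eps$, as had been observed numerically. For four types, this is false. We then allow any number of types, and suppose that the dominant type wins each pairing with probability at least $(1+\gamma)/2$, where $0<\gamma<1$. Convergence holds in every such game if, and only if, $\eps\le\gamma^2/(1+\gamma^2)$ or $\eps\ge1/2$. At each rate between these bounds, and with sufficiently many types, it fails even for games whose types form a strict hierarchy. Indeed, such games can imitate any continuous map of a cube: from an open set of initial states, successive readings of the logarithmic proportions follow the map forever, with arbitrarily small error per step. In particular, mutation can produce positive topological entropy in a population with no cycle of dominance at all.
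\end{abstract}
\maketitle

\section{Introduction}

Models of evolution in games are often expected to converge when one strategy is unambiguously the best, with persistent oscillation left to games such as rock-paper-scissors \cite{HS}. The purely competitive dynamics of Veller and Rajpaul \cite{VR} is a natural place to test this expectation. In each period the population is paired at random, and the winner of each pairing passes its type to both offspring. A type is `dominant' if it is more likely than not to win against each of the others. Without mutations, a dominant type that is present takes over.

Veller and Rajpaul studied mutations numerically, for three types, and reached two conclusions. If a type is dominant, the fixed point is globally attracting at every mutation rate. If no type is dominant, the population oscillates at low rates and settles down above a critical rate. Mutation thus appears only to stabilize, and oscillation appears to require a cycle of dominance. Our purpose is to find how much of this picture survives beyond three types.

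Let $\eps$ be the probability that an offspring's type is redrawn at random. Suppose that the dominant type wins each pairing with probability at least $(1+\gamma)/2$. We show that the first conclusion is correct for three types and incorrect for four. With the number of types unrestricted, it holds for all such games exactly when $\eps$ lies outside the window
\begin{equation}\label{window}
\frac{\gamma^2}{1+\gamma^2}<\eps<\frac12 .
\end{equation}
Inside the window, given sufficiently many types, the population can imitate any prescribed continuous map of a cube (Definition~\ref{imit}). This is possible even when the types form a strict pecking order, in which each type has the advantage over all those below it. A dominant type with a $51\%$ chance of winning, for instance, guarantees convergence up to $\eps=1/2501$. From there to $\eps=1/2$, it is compatible with chaos.

It is useful to compare this with the continuous-time version of the model. There, \citet{BB} show by a relative entropy argument that every orbit converges, for every game and every positive mutation rate. Our examples therefore need both mutation and discrete generations. Mutation is known to spark cycles in general-sum replicator dynamics \cite{TRS}, and chaos has been studied in three-type quadratic models of heredity with other mutation mechanisms \cite{GSN}.

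The idea of realizing arbitrary dynamics in a competing population goes back to \citet{Smale}. Closest to our result, \citet{AFP} approximate arbitrary flows, over finite times, by the replicator dynamics of general matrix games. Our games are much more constrained: they are constant-sum and transitive, and they have a dominant type and a unique fixed point. We also obtain control for all time, on an open set of initial states.

We borrow two tools. One is contraction in total variation, as used for nonlinear Markov chains \cite{But}, which by itself gives convergence for $\eps>1/2$. The other is the piecewise linear limit of logarithmic abundances under rare mutation \cite{KB,CKS}; we prove the version that we need.

The paper proceeds as follows. Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:few} treats three and four types. Sec.~\ref{sec:out} proves convergence outside the window. Sec.~\ref{sec:in} contains the main construction, inside the window. Sec.~\ref{sec:conc} concludes.

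\section{The model}\label{sec:model}
\subsection{Description of model}

An infinite population has $n$ types, and its state $\bp_t$ lies in the unit simplex $\Delta^n\subset\mathbb R^n$, whose vertices are denoted $\be_i$. The game has positive payoffs $u_{ij}$. As in the case analyzed in Ref.~\cite{VR}, every agent is paired in every period, and type $i$ wins against type $j$ with probability
\[
\tilde u_{ij}=\frac{u_{ij}}{u_{ij}+u_{ji}}=\frac{1+a_{ij}}2 .
\]
The matrix of `margins' $\bA=(a_{ij})$ is antisymmetric, with entries in $(-1,1)$. Every such matrix arises, for instance from $u_{ij}=1+a_{ij}$.

Each offspring mutates with probability $\mu$, to one of the other types chosen uniformly. Equivalently, its type is redrawn uniformly from all $n$ types with probability $\eps=n\mu/(n-1)$. We assume $0<\eps<1$, which for $n=3$ is the range $0<\mu<2/3$ of Ref.~\cite{VR}. Put
\[
s=1-\eps,\qquad \nu=\eps/s,\qquad\text{so that}\quad 1/s=1+\nu .
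\]
The update formula is $\bp_{t+1}=F(\bp_t)$, where
\begin{equation}\label{update}
F_i(\bp)=s\,p_i\,[1+(\bA\bp)_i]+\eps/n .
\end{equation}
The window \eqref{window} is the range $\gamma^2<\nu<1$.

\begin{mydef}
Let $0<\gamma<1$. Type $i$ is \emph{$\gamma$-dominant} if $a_{ij}\ge\gamma$ for all $j\ne i$, and \emph{dominant} if this holds for some $\gamma$. The game is a \emph{hierarchy} if the types can be ranked so that $a_{ij}>0$ whenever $i$ ranks above $j$.
\end{mydef}

\subsection{The fixed point}

The following fact is known \cite{BB}, and we include its short proof.

\begin{thm}\label{unique}
$F$ has exactly one fixed point in $\Delta^n$.
\end{thm}
\begin{proof}
Existence follows from Brouwer's theorem. A fixed point has $p_i\ge\eps/n$ and $(\bA\bp)_i=\nu-\nu/(np_i)$. For two fixed points, antisymmetry gives
\[
0=(\bp-\bq)\cdot\bA(\bp-\bq)=\frac\nu n\sum_i\frac{(p_i-q_i)^2}{p_iq_i}. \qedhere
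\]
\end{proof}

We call the fixed point \emph{globally attracting} if every orbit in $\Delta^n$ converges to it.

\section{The case of few types}\label{sec:few}
\subsection{Three types}

We first confirm the numerical finding of Ref.~\cite{VR}.

\begin{thm}\label{three}
If $n=3$ and some type is dominant, then the fixed point is globally attracting for every $\eps\in(0,1)$.
\end{thm}
\begin{proof}
Label the types so that $c=a_{12}>0$, $b=a_{13}>0$ and $a=a_{23}\ge0$.

Suppose first that $b\ge c$. In the coordinates $(p_1,p_2)$,
\begin{align*}
\partial_1F_1&=s(1+cp_2+bp_3-bp_1)>0,\\
\partial_2F_2&=s(1-cp_1+ap_3-ap_2)>0,
\end{align*}
while $\partial_2F_1=s(c-b)p_1\le0$ and $\partial_1F_2=-s(a+c)p_2\le0$. Hence $F$ preserves the order in which $\bp\preceq\bq$ means $p_1\le q_1$ and $p_2\ge q_2$. Every state lies between $\be_2$ and $\be_1$. The orbits of these two vertices are monotone, so both converge to the unique fixed point, and they enclose every other orbit.

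Now suppose that $b<c$. Fix an orbit with limit set $\Omega$. Let $\lo_i>0$ and $\up_i$ be the minimum and maximum of $p_i$ on $\Omega$, and put $\delta_i=\up_i-\lo_i$ and $\lambda=\nu/3$. Since $F(\Omega)=\Omega$, each extreme value equals $F_i(\bq)$ for some $\bq\in\Omega$. Using $\lo_i\le q_i\le\up_i$ in \eqref{update}, we obtain
\begin{equation}\label{ext}
\begin{aligned}
\max_{\Omega}(\bA\bq)_i&\ge3\lambda-\lambda/\up_i,\\
\min_{\Omega}(\bA\bq)_i&\le3\lambda-\lambda/\lo_i .
\end{aligned}
\end{equation}
For $i=1$, the second inequality gives
\begin{equation}\label{one}
c\lo_2<3\lambda,\qquad \lo_1>1/3 .
\end{equation}
For $i=2$, subtracting the two inequalities gives
\begin{equation}\label{two}
\lambda\delta_2\le\up_2\lo_2\,(c\delta_1+a\delta_3).
\end{equation}
For $i=3$, they give $Y\le\lo_3\le\up_3\le X$, where
\[
X=\frac{\lambda}{3\lambda+b\lo_1+a\lo_2},\qquad
Y=\frac{\lambda}{3\lambda+b\up_1+a\up_2}.
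\]

We claim that $\delta_1\le\delta_3$. Write
\[
F_1=f(p_1,p_3)=sp_1[1+c(1-p_1)-(c-b)p_3]+\eps/3 .
\]
This decreases in $p_3$, and it increases in $p_1$ on the simplex. As $\up_1+\lo_3\le1$, it follows that $\up_1\le f(\up_1,\lo_3)$ and $\lo_1\ge f(\lo_1,\up_3)$. Dividing by $\up_1$ and $\lo_1$ respectively, and subtracting, we find $c\delta_1\le(c-b)\delta_3$. This proves the claim.

The claim and \eqref{two} now yield
\begin{align*}
\delta_3&\le X-Y=\frac{XY}{\lambda}(b\delta_1+a\delta_2)\\
&\le\frac X\lambda\Big[bY+(a+c)\lo_2\,\frac{a\up_2Y}{\lambda}\Big]\delta_3 .
\end{align*}
Here $a\up_2Y<\lambda$ and $Y<1/3<\lo_1$. By \eqref{one}, the bracket is strictly less than $b\lo_1+a\lo_2+3\lambda=\lambda/X$. Thus $\delta_3=0$, and so $\delta_1=\delta_2=0$. The orbit converges, necessarily to the fixed point.
\end{proof}

\subsection{Four types}

One more type is enough to spoil this result, and an arbitrarily low mutation rate can do so.

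\begin{thm}\label{four}
Let $0<\eps\le1/50$. In the four-type game with $a_{12}=a_{13}=a_{14}=\nu$ and $a_{23}=a_{34}=a_{42}=9/10$, type $1$ is dominant, but almost every orbit fails to converge.
\end{thm}
\begin{proof}
The fixed point is $(\frac12,\frac16,\frac16,\frac16)$. Put $z=p_2+e^{2\pi i/3}p_3+e^{4\pi i/3}p_4$. From \eqref{update},
\[
z_{t+1}=s\Big[1-\nu p_{1t}-\frac{9i(1-p_{1t})}{10\sqrt3}\Big]z_t+O(|z_t|^2).
\]
At the fixed point, the multiplier has squared modulus
\[
(1-\tfrac32\eps)^2+\tfrac{27}{400}(1-\eps)^2>1.005 .
\]
A convergent orbit must therefore have $z_t=0$ for some $t$. Now $z_t$ is a polynomial in the initial state, and its derivative at the fixed point is nonzero. Its zero set thus has measure zero.
\end{proof}

For example, the theorem applies at $\mu=0.015$ to the payoff matrix
\[
\begin{pmatrix}1&25&25&25\\24&1&19&1\\24&1&1&19\\24&19&1&1\end{pmatrix}.
\]
By the next theorem, the same game converges globally for $0<\eps\le1/2402$. Raising the mutation rate has destabilized it.

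\section{The case of many types: convergence}\label{sec:out}

Outside the window, the number of types and the margins among the non-dominant types are irrelevant to convergence.

\begin{thm}\label{outside}
Suppose that some type is $\gamma$-dominant. If $\eps\le\gamma^2/(1+\gamma^2)$ or $\eps\ge1/2$, then the fixed point is globally attracting.
\end{thm}
\begin{proof}
Let type $1$ be $\gamma$-dominant, and put $r=1-p_1$. By \eqref{update}, $r_{t+1}\le f(r_t)$, where
\[
f(r)=r+(1-r)(\eps-s\gamma r)-\eps/n
\]
is increasing on $[0,1]$. Let $\bar r=\min\{1,\nu/\gamma\}$. Since $f(r)\le r-\eps/n$ on $[\bar r,1]$, there is an $r_0\in(0,\bar r)$ such that $f(r)\le r-\eps/(2n)$ on $[r_0,1]$. Every orbit therefore enters the convex set $\{r\le r_0\}$ and stays there. We show that $F$ contracts this set.

Define a symmetric bilinear map by $W(\be_j,\be_l)=\tilde u_{jl}\be_j+\tilde u_{lj}\be_l$. With $\mathbf v=\bp-\bq$,
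\[
F(\bp)-F(\bq)=2s\,W\big(\mathbf v,\tfrac12(\bp+\bq)\big).
\]
Clearly $\|W(\mathbf v,\be_l)\|_1\le\|\mathbf v\|_1$ for each $l$. For $l=1$ we can do better. As $\sum_j v_j=0$,
\[
W(\mathbf v,\be_1)=\sum_{j\ne1}\tilde u_{j1}v_j(\be_j-\be_1).
\]
The norm of this vector is twice the larger of $\sum_{j\ne1}\tilde u_{j1}(v_j)_+$ and $\sum_{j\ne1}\tilde u_{j1}(-v_j)_+$, where $x_+=\max\{x,0\}$. It is thus at most $\frac12(1-\gamma)\|\mathbf v\|_1$. The Lipschitz constant of $F$ on $\{r\le r_0\}$ is consequently at most
\[
s[(1-\gamma)(1-r_0)+2r_0]<s[1-\gamma+(1+\gamma)\bar r].
\]
If $\eps\ge1/2$, the right side is at most $2s\le1$. If $\nu\le\gamma^2$, it is $s(1+\nu+\nu/\gamma-\gamma)\le1$.
\end{proof}

\section{The case of many types: arbitrary dynamics}\label{sec:in}

We shall show that both bounds in Thm.~\ref{outside} are exact, and that between them even a hierarchy can imitate any continuous map. To say what this means, we observe the population each time that one type rises through a given level. Let $Q=[1,2]^d$, with the maximum norm.

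\begin{mydef}\label{imit}
A \emph{gauge} consists of a marked type, a level $L>0$ and an affine map $\pi:\mathbb R^n\to\mathbb R^d$. Interpolate the vector $\ln\bp_t$ linearly between periods. A \emph{reading} is the value of $\pi(\ln\bp_t)$ at a time when the marked proportion rises through $L$. The dynamics \emph{imitates} $g:Q\to Q$ \emph{with error} $\eta$ if there are a gauge and a connected open set $\mathcal U\subset\operatorname{int}\Delta^n$ such that:
\begin{itemize}
\item[(a)] every orbit from $\mathcal U$ gives infinitely many readings $\xi_0,\xi_1,\ldots\in Q$, at uniformly bounded intervals of time, and $\|\xi_{q+1}-g(\xi_q)\|<\eta$ for all $q$;
\item[(b)] each $\xi_q$ is a continuous function on $\mathcal U$, and $\xi_0$ takes a value within $\eta$ of each point of $Q$.
\end{itemize}
\end{mydef}

Fix $\gamma$ and $\eps$ satisfying \eqref{window}, a continuous $g:Q\to Q$, and $\eta>0$. Our game will have one top type, a fixed number of middle types, and many bottom types. Nearly all mutants are born at the bottom, so each middle type is replenished at the small rate $\eps/n$. The middle types form three teams, which displace one another in turn as in a relay race. The lengths of the reigns in one team set the head starts of the next, and this is how the population computes $g$.

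The construction has two small parameters, $\sigma$ and $\kappa$. We shall fix $\sigma$ first, then $\kappa$, and finally take $n$ large.

\subsection{Three layers and three teams}

For $v\in\mathbb R^m$, set $v_{m+1}=0$ and call $x_l=v_l-v_{l+1}$, $1\le l\le m$, the \emph{gaps} of $v$. We say that $v$ is \emph{ordered} if its gaps are positive. Define
\[
\mathcal L(y_1,\ldots,y_m)=\max_{1\le j\le m+1}\ \sum_{l=j}^m y_l .
\]
This is the result of applying the steps $h\mapsto(h+y_l)_+$ in succession to $h=0$, a recursion familiar from queueing theory \cite{Lin}. A \emph{layer} is a map with components
\begin{equation}\label{layer}
\Phi(v)_i=c_i+\mathcal L(w_{i1}x_1,\ldots,w_{im}x_m)-wv_1,
\end{equation}
where the coefficients are real and $w\ge1$. Layers are Lipschitz. On ordered vectors, every affine map is a layer: if its components are $c_i+\sum_l b_{il}x_l$, take $w$ large and $w_{il}=w+b_{il}>0$, and use $v_1=\sum_lx_l$.

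By the universal approximation theorem \cite{LLPS}, the maps
\[
\hat g(\xi)=\sum_{j=1}^R\lambda_j(\xi)_+\,\mathbf y_j ,
\]
with $\lambda_j$ affine and $\mathbf y_j\in\mathbb R^d$, are uniformly dense among the continuous maps $Q\to\mathbb R^d$. Shrinking $g$ slightly towards the center of $Q$ first, we may choose $\hat g$ with $\|\hat g-g\|<\eta/2$ and $\hat g(Q)\subset\operatorname{int}Q$.

We factor $\hat g$ into three layers $\Phi_b:\mathbb R^{d_b}\to\mathbb R^{d_{b+1}}$. Here $b$ is taken modulo $3$, $d_0=d$, and $d_1=d_2=R+1$.
\begin{itemize}
\item $\Phi_0$ is affine. It sends the vector with gaps $\xi\in Q$ to the vector with gaps $(K+\lambda_1(\xi),\ldots,K+\lambda_R(\xi),K)$, where $K>0$ is large enough to make these positive.
\item $\Phi_1$ has $w=1$, and $w_{ii}=1$, $w_{i,R+1}=-1$ for $i\le R$; its other weights vanish. Its $\mathcal L$ terms are then $\lambda_1(\xi)_+,\ldots,\lambda_R(\xi)_+,0$. We take $c_i=(R+2-i)K'$, with $K'$ large enough to make the output ordered.
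\item The numbers $\lambda_i(\xi)_+$ are affine functions of this output. We can therefore take $\Phi_2$ to be an affine map sending it to the vector with gaps $\hat g(\xi)$.
\end{itemize}

Team $T_b$ consists of $d_b$ `runners', numbered in order, followed by a `captain'. There are $k=d+2R+5$ middle types in all. For each pair of them we prescribe, in one direction only, a \emph{slope} $\omega_{ij}$ of $i$ against $j$. Within a team, each member has slope $1$ against every earlier member. Between teams, the slopes use the coefficients of $\Phi_b$:
\begin{center}
\begin{tabular}{l|cc}
slope of & \multicolumn{2}{c}{against}\\
 & runner $l$ of $T_b$ & captain of $T_b$\\ \hline
runner $i$ of $T_{b+1}$ & $w_{il}$ & $1+\kappa c_i$\\
captain of $T_{b+1}$ & $w$ & $1$
\end{tabular}
\end{center}
We restrict $\kappa$ to an interval $[0,\kappa_0]$ on which all $|\kappa c_i|\le1/2$. The estimates in the next subsection are uniform on this interval.

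\subsection{The hierarchy}

Since $\gamma^2<\nu<1$, we can choose $\alpha$ and $\beta$ with
\[
\max\{\gamma,\nu\}<\alpha<\sqrt\nu,\qquad \alpha^2/\nu<\beta<1 .
\]
This is the only place where the window is used. It makes both
\[
\bar D=1-\nu/\alpha\quad\text{and}\quad \bar E=\nu/\alpha-\alpha/\beta
\]
positive. Number the middle types $1,\ldots,k$ in any order, and put
\[
\phi_i=M\sigma i,\qquad E_i=\bar E/(1-\phi_i),
\]
where $M$ is a constant such that $s\alpha M>2|\omega_{ij}|$ for all prescribed slopes. Define an antisymmetric matrix $C$ by requiring
\begin{equation}\label{slope}
1+sE_jC_{ij}=\exp(\sigma E_j\omega_{ij})
\end{equation}
for the prescribed pairs. Then use \eqref{slope} to define the remaining slopes; in particular $\omega_{jj}=0$. For small $\sigma$ we have $sC_{ij}=\sigma\omega_{ij}+O(\sigma^2)$.

If $\omega_{ij}\ne0$, then $e^x>1+x$ for $x\neq0$ gives $sC_{ij}>\sigma\omega_{ij}$, and likewise $sC_{ji}>\sigma\omega_{ji}$. Adding these, we find
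\begin{equation}\label{reverse}
\omega_{ji}<-\omega_{ij}.
\end{equation}
Thus a type falls faster under its superior than that superior rises under it. This effect of discrete generations will erase the record of earlier laps.

Write $0$ for the top type and $*$ for any of the $n-k-1$ bottom types. The margins are
\begin{equation}\label{game}
\begin{aligned}
a_{0i}&=\alpha(1-\phi_i),& a_{ij}&=\alpha(\phi_i-\phi_j)+C_{ij},\\
a_{0*}&=\alpha,& a_{i*}&=\alpha\phi_i+\beta(1-\phi_i).
\end{aligned}
\end{equation}
The bottom types are ranked among themselves, with margins $1/2$. For small $\sigma$ we have $|C_{ij}|<\alpha M\sigma$, so $a_{ij}>0$ whenever $i>j$. All margins lie in $(-1,1)$, and $a_{0i}\ge\gamma$. \emph{The game is therefore a hierarchy with a $\gamma$-dominant top type.}

A higher middle type has the advantage over a lower one, but it does less well against the bottom, because $\beta>\alpha$. This resembles the trade-off between competition and colonization in ecology \cite{Til}. In \eqref{game} the effects of rank cancel once the top and bottom have adjusted, leaving only $C$, as we now verify.

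Let $D=p_0$, $E=\sum_{i=1}^kp_i$ and $\varphi=\sum_{i=1}^k\phi_ip_i/E$, and set
\begin{align*}
G_D&=s[1+\alpha(1-D-\varphi E)],\\
G_E&=s[1-\alpha(D+\varphi E)+\beta(1-D-E)].
\end{align*}
For a middle type, \eqref{update} becomes
\begin{equation}\label{growth}
\begin{aligned}
p_{i,t+1}&=G_{it}\,p_{it}+\eps/n,\\
G_i&=\phi_iG_D+(1-\phi_i)G_E+s(C\bp)_i .
\end{aligned}
\end{equation}
Since $C$ is antisymmetric, $z=(D,E)$ obeys
\begin{gather*}
z_{t+1}=\Psi_{\varphi_t}(z_t)+(\eps/n)(1,k),\\
\Psi_\varphi(D,E)=\big(DG_D,\ E[\varphi G_D+(1-\varphi)G_E]\big).
\end{gather*}
The map $\Psi_\varphi$ has the fixed point
\[
z(\varphi)=\Big(\bar D-\frac{\varphi\bar E}{1-\varphi},\ \frac{\bar E}{1-\varphi}\Big),
\]
at which $G_D=G_E=1$. The Jacobian of $\Psi_0$ at $z(0)$ is triangular, with eigenvalues $1-s\alpha\bar D$ and $1-s\beta\bar E$ in $(0,1)$. Hence, in a suitable norm and on a fixed ball about $z(0)$, all $\Psi_\varphi$ with small $\varphi$ have a common Lipschitz constant $\vartheta<1$.

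As $\varphi=O(\sigma)$, there is an open ball $\mathcal O$ about $z(0)$, of radius $O(\sigma)$, which $z_t$ cannot leave when $n$ is large. On $\mathcal O$ we have $G_D,G_E=1+O(\sigma)$. It follows that $G_i=1+O(\sigma)$, and that
\[
G_i-G_j=s(C\bp)_i-s(C\bp)_j+O(\sigma^2).
\]
If $i$ and $j$ are the only middle types present, the right side is $\sigma\bar E\omega_{ij}+O(\sigma^2)$. We now fix $\sigma$ small enough that all of the above holds and that, on $\mathcal O$, the mass $E$ is bounded away from zero, $G_i\in[\frac12,2]$, and
\begin{equation}\label{handover}
G_i-G_j\ge\sigma\bar E/4
\end{equation}
whenever $\omega_{ij}\ge1/2$ and no other middle type is present.

Call an orbit \emph{admissible} if, initially, $z\in\mathcal O$ and every middle type has $p_i\ge\eps/n$. For large $n$, both properties persist.

\subsection{Logarithmic heights}

The \emph{height} of a middle type is $\ln(np_i)/\ln n$. It is near $1$ when the type is common, and near $0$ when only mutation sustains the type.

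\begin{mydef}
A \emph{succession} is a continuous path $h:[0,\tau_*]\to[0,1]^k$ whose time interval splits into finitely many `reigns', each with a `resident' type, such that:
\begin{itemize}
\item[(i)] in a reign of $j$ beginning at $\tau_0$, we have $h_j=1$ and
\[
h_i(\tau)=[h_i(\tau_0)+\sigma E_j\omega_{ij}(\tau-\tau_0)]_+ ;
\]
\item[(ii)] only the resident has height $1$, except that both residents do at the junction of two reigns;
\item[(iii)] each new resident has slope at least $1/2$ against its predecessor.
\end{itemize}
\end{mydef}

\begin{lem}\label{limit}
Let $h$ be a succession. Take admissible orbits and real times $t_n\ge0$, along a sequence $n\to\infty$, such that the heights at time $t_n$ tend to $h(0)$. Then the heights at time $t_n+\tau\ln n$ tend to $h(\tau)$, uniformly on $[0,\tau_*]$. On compact intervals interior to a reign of $j$, moreover, $G_i\to\exp(\sigma E_j\omega_{ij})$ uniformly.
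\end{lem}
\begin{proof}
By \eqref{growth}, $p_{i,t+1}/p_{it}\in[\frac12,3]$, so the rescaled heights are uniformly Lipschitz in $\tau$. It suffices to show that any subsequential uniform limit $\tilde h$ equals $h$. Such a limit lies in $[0,1]^k$, and its largest component is $1$, because $E$ is bounded below.

Consider an open interval on which only $j$ has $\tilde h_j=1$. On compact subintervals, the other middle proportions vanish uniformly. Thus $\varphi_t\to\phi_j$, and
\[
\|z_{t+1}-z(\phi_j)\|\le\vartheta\|z_t-z(\phi_j)\|+o(1).
\]
It follows that $z_t\to z(\phi_j)$ uniformly on compact subintervals. By \eqref{growth} and \eqref{slope}, $G_i\to e^S$ there, with $S=\sigma E_j\omega_{ij}$. Now
\[
p_{it}=p_{it_0}\prod_{u=t_0}^{t-1}G_{iu}+\frac\eps n\sum_{t'=t_0+1}^{t}\ \prod_{u=t'}^{t-1}G_{iu}.
\]
This is a sum of $O(\ln n)$ positive terms, so the largest term determines the limiting height. Therefore
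\begin{align*}
\tilde h_i(\tau_0+\Delta)&=\max\Big\{\tilde h_i(\tau_0)+S\Delta,\ \max_{0\le\Delta'\le\Delta}S\Delta'\Big\}\\
&=[\tilde h_i(\tau_0)+S\Delta]_+ .
\end{align*}
This is rule (i), and it extends to the ends of the interval by continuity.

Next consider a time at which exactly two types, $i$ and $j$, have limiting height $1$, with $\omega_{ij}\ge1/2$. Near this time, the other middle proportions vanish, and so do $\eps/(np_i)$ and $\eps/(np_j)$. By \eqref{handover}, $\ln(p_i/p_j)$ increases in each period by an amount bounded away from zero. So $\tilde h_i-\tilde h_j$ is strictly increasing, and immediately afterwards only $i$ has height $1$.

Thus, if $\tilde h=h$ up to some time before $\tau_*$, they agree for a while longer. By continuity they agree throughout.
\end{proof}

\subsection{One leg of the relay}

In describing successions, we measure time during a reign of $j$ in units of $1/(\sigma E_j)$. Heights then change at the rates $\omega_{ij}$. By \eqref{reverse} and continuity in $\kappa$, there is a $\rho>1$ such that, for all small $\kappa$, the reverse of each prescribed slope of the form $1$, $w$ or $1+\kappa c_i$ is less than $-\rho$. Fix $\ell\in(1/\rho,1)$, and put $\delta=1-\ell$.

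A \emph{starting position for $T_b$ with leads} $v\in\mathbb R^{d_b}$ is a vector of heights in which:
\begin{itemize}
\item the captain of $T_{b-1}$ is at $1$;
\item the captain of $T_b$ is at $\ell$;
\item runner $i$ of $T_b$ is at $\ell+\kappa(v_i-\delta c_i)$, with $c_i$ taken from $\Phi_{b-1}$;
\item the remaining middle types, which we call `idle', are in $[0,\delta/2]$.
\end{itemize}

\begin{lem}\label{leg}
Let $v$ range over a compact set of ordered vectors, and let $\kappa>0$ be sufficiently small. From any starting position for $T_b$ with leads $v$, a succession of bounded duration reaches a starting position for $T_{b+1}$ with leads $\Phi_b(v)+O(\kappa)$. The idle types of this final position have height $0$.
\end{lem}
\begin{proof}
At first the captain of $T_{b-1}$ reigns. The idle types are its own runners and the members of $T_{b+1}=T_{b-2}$. All of these fall at rates exceeding $\rho$, and reach $0$ within time $\delta/2$. The members of $T_b$ rise. At times $\delta+O(\kappa)$, runner $i$ leads its captain by $\kappa v_i+O(\kappa^2)$. As $v$ is ordered, runner $1$ reaches height $1$ first.

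While runner $l$ of $T_b$ reigns, the later members of its team all rise at rate $1$. The earlier members and the captain of $T_{b-1}$ fall. So the runners reign in order, runner $l$ for a time $\kappa x_l+O(\kappa^2)$, where the $x_l$ are the gaps of $v$. The formerly idle types stay at height $O(\kappa)$ meanwhile. In particular, when the captain of $T_b$ takes over, runner $i$ of $T_{b+1}$ has height
\[
\kappa\,\mathcal L(w_{i1}x_1,\ldots,w_{id_b}x_{d_b})+O(\kappa^2),
\]
and the captain of $T_{b+1}$ has height $\kappa wv_1+O(\kappa^2)$.

Finally, the captain of $T_b$ reigns. The captain of $T_{b+1}$ reaches $\ell$ after a time $\ell+O(\kappa)$. In that time, its runner $i$ gains a further $\kappa\ell c_i+O(\kappa^2)$ on it. By \eqref{layer}, the runner's total lead is $\kappa[\Phi_b(v)_i-\delta c_i]+O(\kappa^2)$, as required. The runners of $T_b$ and all members of $T_{b-1}$ fall at rates exceeding $\rho$. Since $\rho\ell>1$, they have reached $0$.
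\end{proof}

Three legs make a lap. A lap takes a starting position for $T_0$ whose leads have gaps $\xi\in Q$ to one whose leads have gaps $\hat g(\xi)+O(\kappa)$. We fix $\kappa$ so small that these new gaps always lie in $\operatorname{int}Q$, at distance less than $\eta$ from $g(\xi)$.

\subsection{Imitation and chaos}

We can now return from successions to actual orbits.

\begin{thm}\label{main}
Let $0<\gamma<1$ and $\gamma^2/(1+\gamma^2)<\eps<1/2$. Let $g:Q\to Q$ be continuous, and let $\eta>0$. For every sufficiently large $n$, there is a hierarchy on $n$ types, with a $\gamma$-dominant top type, whose dynamics imitates $g$ with error $\eta$.
\end{thm}
\begin{proof}
Use the game \eqref{game}. Mark the captain of $T_0$, and take $L=n^{\ell-1}$, which corresponds to height $\ell$. Let $\pi$ give the gaps of the vector
\[
v_i=(h_i-h_{\rm captain})/\kappa+\delta c_i
\]
formed from the heights of $T_0$, with $c_i$ taken from $\Phi_2$. This is affine in $\ln\bp$.

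Follow the marked type through a lap. It rises from $\ell$ to $1$, and reigns. It loses $O(\kappa)$ under the runners of $T_1$, and falls to $0$ under their captain. It gains $O(\kappa)$ under the runners of $T_2$, and rises to $\ell$ under their captain. Between the two ends of the lap, then, it meets the level $\ell$ just once, moving downwards in the interior of a reign. We extend the lap slightly, so that its end is also interior to a reign.

Fix a small $\tau_1>0$. Call a time $t$ a \emph{checkpoint} of an admissible orbit if:
\begin{itemize}
\item the marked type has height $\ell$, and $\pi(\ln\bp_t)\in Q$;
\item the types that are idle in a starting position for $T_0$ have heights at most $\delta/2$;
\item the logarithm of the marked proportion grows at rate at least $\sigma\bar E/2$ at all times within $\tau_1\ln n$ of $t$.
\end{itemize}
We claim that, for large $n$, the next upward crossing after any checkpoint is again a checkpoint. We claim also that it occurs within a fixed multiple of $\ln n$ periods, and that the two readings satisfy the inequality in Definition~\ref{imit}(a).

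If not, take counterexamples with $n\to\infty$, and pass to a subsequence along which the heights at the checkpoint converge. The limit is a starting position for $T_0$: the captain of $T_2$ must be at height $1$, since no other middle type is. By Lemma~\ref{limit}, the orbits follow the corresponding lap uniformly.

Crossings can then occur only near the three times at which the lap meets the level $\ell$. Near the first, the checkpoint condition excludes any further crossing. Near the other two, the convergence of $G_i$ in Lemma~\ref{limit} shows that the marked proportion is strictly monotone, with logarithmic rate bounded away from zero. At the last, this rate tends to $\sigma E_j\ge\sigma\bar E$, where $j$ is the captain of $T_2$. The readings there tend to a point of $\operatorname{int}Q$ at distance less than $\eta$ from the image under $g$ of the limiting first reading. The idle heights tend to $0$. The claim therefore holds for large $n$ in the subsequence, which is a contradiction.

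It remains to start the orbits. Choose a closed cube $Q'\subset\operatorname{int}Q$ that comes within $\eta/2$ of each point of $Q$. For $\xi\in Q'$, take the starting position for $T_0$ whose leads have gaps $\xi$ and whose idle heights are $\delta/4$. Move the members of $T_0$ back along their paths for a time $\ell/2$. Let $\bp(\xi)$ be the state with these heights and with $z=z(0)$, the captain of $T_2$ taking the remainder of $E$ and the bottom types having equal shares.

Let $\mathcal U$ be the open $n^{-2}$-neighborhood in $\Delta^n$ of $\{\bp(\xi):\xi\in Q'\}$. It is connected, and its orbits are admissible for large $n$. By Lemma~\ref{limit} and the same compactness argument, the first crossing of an orbit starting within $n^{-2}$ of $\bp(\xi)$ is a checkpoint, with reading within $\eta/2$ of $\xi$. The claim now gives (a) by induction. All crossings are transversal, so their times and readings depend continuously on the initial state. This gives (b).
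\end{proof}

An orbit from $\mathcal U$ cannot converge. Its marked type keeps crossing the level $L$ at a logarithmic rate bounded away from zero. Thms.~\ref{outside} and \ref{main} therefore identify the window exactly, both for general games and for hierarchies. Particular choices of $g$ give stronger conclusions.

\begin{thm}\label{chaos}
Let $0<\gamma<1$, let $\eps$ satisfy \eqref{window}, and let $J\ge1$. For every sufficiently large $n$, each of the following occurs in some hierarchy on $n$ types with a $\gamma$-dominant top type:
\begin{itemize}
\item[(a)] $F$ has positive topological entropy;
\item[(b)] there are $J$ nonempty open sets of initial states such that orbits from different sets have disjoint limit sets.
\end{itemize}
\end{thm}
\begin{proof}
We use the construction above, with $d=1$ and $n$ large but fixed. Proportions are bounded below after one period, and checkpoints are crossed at a rate bounded below. Given a tolerance, there is thus a $\zeta>0$ with the following property. Suppose that two orbits from $\mathcal U$, possibly shifted in time, stay within $\zeta$ of each other for two periods on either side of a checkpoint of one of them. Then the other has a checkpoint less than one period away, and the two readings agree to within the tolerance.

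(a) Let $I_0=[1.2,1.4]$, $I_1=[1.6,1.8]$ and $\eta=0.1$. Choose $g$ with $g(1.2)=g(1.8)=1$ and $g(1.4)=g(1.6)=2$. There is a path in $\mathcal U$ along which $\xi_0$ covers $[1.2,1.8]$. Suppose that $\xi_q$ covers this interval on some subpath. For either $j$, there is a smaller subpath that $\xi_q$ maps exactly onto $I_j$. On it, $\xi_{q+1}$ takes values below $1.1$ and above $1.9$, and so covers $[1.2,1.8]$ in turn.

By induction, each of the $2^q$ words of length $q$ in $I_0,I_1$ is realized by the first $q$ readings of some orbit. Take the tolerance to be $0.1$. Two orbits that remain $\zeta$-close have their checkpoints matched in order, and so realize the same word. We thus have $2^q$ orbits that are pairwise $\zeta$-separated within $O(q)$ periods. The entropy is positive.

(b) Take $J$ disjoint closed intervals of length $4\eta$ in $[1,2]$, with $\eta$ small, and let $g$ map each to its midpoint. The states whose first reading is interior to a given interval form a nonempty open set. All their later readings are within $\eta$ of its midpoint. If orbits from two of these sets had a common limit point, suitable shifts of them would be $\zeta$-close for arbitrarily long. With tolerance $\eta$, this contradicts the separation of their readings.
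\end{proof}

\section{Conclusions}\label{sec:conc}
\subsection{Review}

Veller and Rajpaul observed that a dominant type forces convergence at every mutation rate. We have proved this for three types, and shown that three is the largest number for which it is true. The replacement for an unrestricted number of types is exact: a $\gamma$-dominant type forces convergence if, and only if, $\eps\le\gamma^2/(1+\gamma^2)$ or $\eps\ge1/2$.

Between these bounds, strengthening dominance to a complete ranking of the types does not help. With enough types, a hierarchy can imitate any continuous map of a cube, can have positive entropy, and can sustain any finite number of distinct long-run regimes. Each of these games converges from every interior state if mutation is removed, or if generations are made to overlap continuously.

\subsection{Possibilities for future study}

First, our hierarchies need many bottom types, and we have not estimated how many. The four-type game of Thm.~\ref{four} contains a cycle of dominance. By Thm.~\ref{three}, the smallest hierarchy that can oscillate has at least four types, but we do not know its size.

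Second, our construction relies on a higher type doing less well than a lower one against some third type. It would be of interest to know whether convergence is restored when margins are required to increase with rank against every opponent.

Finally, we have not addressed three-type games without a dominant type. Ref.~\cite{VR} finds numerically that their fixed point is globally attracting as soon as it is locally stable, and we know of no proof of this.

\end{document}
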